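# Sharp thresholds for the dynamical constraints of Dyson's Brownian motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unterberger attached to Dyson's Brownian motion a Lie algebra of noise-preserving transformations. He derived dynamical constraints for its Schrödinger–Virasoro subalgebra and proposed to derive one for every generator. We determine when this is possible, for $N\ge2$ particles started at distinct points, $\beta\ge1$, and a polynomial potential bounded below. A transformation that is trivial at time $0$ has an order $m\in\{0,1,2\}$. It is $0$ on the Schrödinger–Virasoro algebra and $2$ for the higher Virasoro generators. We prove that the transformation gives a constraint, that is, an integration by parts formula on trajectories, with a weight in $L^p$ if and only if $m=0$ or $\beta>1+mp$. For integrable weights the Schrödinger–Virasoro algebra is therefore maximal exactly when $\beta\le2$, and all the proposed constraints exist exactly when $\beta>3$. For $\beta=2$ the constraints of order two fail even as principal values, by a collision term which we compute.

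## 0. Introduction

The model and the constraints of [1] are recalled in §0.1 and §0.2. The new results are described in §0.3.

### 0.1 Dyson's Brownian motion

Throughout, $N\ge2$, $\beta\ge1$, $T>0$, and $V$ is a real polynomial bounded below ($V=0$ is allowed). With the normalization of [1], Dyson's dynamics [2] are

$$d\lambda_j=dB_j+b_j(\lambda)\,dt,\qquad b_j(x)=\sum_{k\ne j}\frac{\beta}{x_j-x_k}-V'(x_j),\qquad d\langle B_j,B_k\rangle=2\delta_{jk}\,dt. \tag{0.1}$$

The values $\beta=1,2,4$ correspond to real symmetric, Hermitian and quaternionic matrices. We start from a point $x^0$ of the chamber $\mathcal C=\{x_1<\dots<x_N\}$. There is a unique strong solution and it stays in $\mathcal C$ (see [3] and §4.1). Its completed filtration $(\mathcal F_t)$ is that of $B$. We write $\pi_n(x)=\sum_jx_j^n$ for the linear statistics.

### 0.2 Dynamical constraints: a reminder

A noise-preserving transformation moves each particle separately, in space and in time:

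$$(t,\lambda_j(t))\longmapsto\big(t+\varepsilon\psi_j(t),\ \lambda_j(t)+\varepsilon u_j(t)\big).$$

Here $u_j(t)=u(t,\lambda_j(t);\lambda_j)$ is a polynomial in the current position, whose coefficients are iterated integrals of the particle's own past. The time shift obeys the noise invariance condition $\dot\psi_j=2\partial_xu$; see Definition 2.1. The generators $L_n$ correspond to $u=a(t)x^{n+1}$. Those with $n=-1,0$ span the Schrödinger–Virasoro algebra.

Let $\mathcal G$ be the space of finite sums

$$G(t,x)=\sum_{n\ge0}\tau_n(t)\pi_n(x)=\sum_jg(t,x_j),\qquad \tau_n\in C_c^\infty((0,T),\mathbb R),$$

and put $I(f)=\int_0^Tf(t,\lambda(t))\,dt$. Then $\mathbb E\,e^{\mathrm iI(G)}$ generates the correlations of the linear statistics. The generating functional of [1] does the same in other variables. The first-order variation of $I(G)$ is

$$\delta I(G)=\sum_j\int_0^T\big(u_j\,\partial_xg+\psi_j\,\partial_tg+\dot\psi_j\,g\big)(t,\lambda_j(t))\,dt. \tag{0.2}$$

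A *constraint* says that this variation is compensated by a change of measure. In other words, there is a real $\mathcal F_T$-measurable *weight* $S$ such that

$$\mathbb E\big[\mathrm i\,\delta I(G)\,e^{\mathrm iI(G)}\big]=\mathbb E\big[S\,e^{\mathrm iI(G)}\big]\qquad\text{for all }G\in\mathcal G. \tag{0.3}$$

This is the identity behind [1, Theorem 4.1], which treats $L_{-1}$ and $L_0$. There $S$ is a polynomial in linear statistics, so (0.3) can be written with differential operators in the $\tau_n$. In [1, §0.4] it is proposed to obtain a constraint for every noise-preserving transformation. The singular terms caused by unequal time shifts are identified there as the difficulty.

### 0.3 Results of the article

We assign an order $m$ to each transformation:

- $m=0$ for the Schrödinger–Virasoro algebra;
- $m=1$ if the time shift is independent of the trajectory but $u$ remembers the past;
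- $m=2$ if the time shift depends on the trajectory, as it does for $L_n$, $n\ge1$.

Under the assumptions of §0.1, and for transformations that are trivial at time $0$, our main result is Theorem 3.1:

> For $1\le p<\infty$, (0.3) holds with some $S\in L^p$ if and only if $m=0$ or $\beta>1+mp$.

The weight is then unique and explicit. The case $p=1$ gives three regimes.

| Range of $\beta$ | Transformations with an integrable weight |
|---|---|
| $1\le\beta\le2$ | the Schrödinger–Virasoro algebra only |
| $2<\beta\le3$ | those of order $0$ or $1$ |
| $\beta>3$ | all |

So for real symmetric and Hermitian matrices no further transformation has an integrable weight. For quaternionic matrices all of them do, although the weights of order two lie in $L^p$ only for $p<3/2$. For no $\beta\ge1$ is there a polynomial weight outside the Schrödinger–Virasoro algebra (Corollary 3.3).

Theorem 3.2 describes what survives when the weight is stopped before close encounters. The resulting principal value constraints hold for all transformations when $\beta>2$. At $\beta=2$ every transformation of order two violates them, by an explicit expectation over the first collision of free Brownian particles.

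Apart from [1], the closest earlier work concerns Bessel bridges. Zambotti [4] found that their integration by parts formula under deterministic shifts has a logarithmic derivative in dimension greater than $3$ and a boundary measure in dimension $3$. Elad Altman and Zambotti [5] obtained renormalized formulas below dimension $3$. A small gap in (0.1) behaves like a Bessel process of dimension $\beta+1$, so our threshold for $m=1$ is the counterpart of theirs. The threshold for $m=2$ is dimension $4$. It comes from running two particles on different clocks, which does not occur in [4, 5].

Malliavin calculus for (0.1) is developed in [6], where the driving noise is varied. Integration by parts along symmetries of stochastic equations is studied in [7], with one deterministic time change for all coordinates.

### 0.4 Perspectives

We do not treat $\beta<1$, where particles collide, or principal values of order two for $1\le\beta<2$. Our obstructions concern exact identities at fixed $N$ and $T$. They do not exclude the short-time or large-$N$ expansions suggested in [1].

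### 0.5 Outline of the article

Section 1 gives an example and the formula for the weight. Section 2 defines the order. The theorems are stated and proved in Section 3. Four technical lemmas are collected in Section 4.

## 1. A computational preview

### 1.1 The case $N=2$, $\beta=2$

Take $V=0$ and $u=a(t)x^2$ with $a(0)=0$, so that $\psi_j(t)=4\int_0^ta\lambda_j\,ds$. The general formula of §1.2 proposes the weight

$$S_T=\tfrac12\sum_j\int_0^T\dot a\,\lambda_j^2\,dB_j .$$

All the singular terms have cancelled, and $S_T$ has moments of every order. Nevertheless the constraint is false.

To see this, test it to first order on $G=v(t)\pi_1$, and put $r=\lambda_2-\lambda_1$. An integration by parts in (0.2) gives

$$\mathbb E\,\delta I(G)=\int_0^Tv(t)\Big(a(t)\,\mathbb E\pi_2(\lambda(t))-8\int_0^ta(s)\,\mathbb E\frac{r(s)}{r(t)}\,ds\Big)dt .$$

Since $d\pi_1=dB_1+dB_2$ and $\frac{d}{dt}\mathbb E\pi_2=8$, we also have

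$$\mathbb E[I(G)S_T]=\int_0^Tv(t)\Big(a(t)\,\mathbb E\pi_2(\lambda(t))-8\int_0^ta(s)\,ds\Big)dt .$$

The two would agree if $1/r$ were a martingale. But $r/2$ is a three-dimensional Bessel process, so $1/r$ is a strict local martingale and $\mathbb E[r(s)/r(t)]<1$ for $s<t$.

### 1.2 The $N$-particle model

Put $\lambda_{jk}=\lambda_j-\lambda_k$, $\mathcal L_j=\partial_j^2+b_j\partial_j$ and $\mathcal L=\sum_j\mathcal L_j$. Let $u_j',u_j'',\dot u_j$ denote $\partial_xu,\partial_x^2u,\partial_tu$ evaluated along particle $j$. Define the *force change* $c$ and the local martingale $S_t$ by

$$c_j=\dot u_j+u_j''-u_j'b_j-\sum_ku_k\,\partial_kb_j+\sum_{k\ne j}(\psi_k-\psi_j)\,\mathcal L_kb_j,\qquad S_t=\frac12\int_0^tc\cdot dB. \tag{1.1}$$

Write $b_k^{(j)}=b_k-\beta/\lambda_{kj}$. Then

$$\begin{aligned}c_j={}&\dot u_j+u_j''+u_j'V'(\lambda_j)+u_jV''(\lambda_j)\\&+\beta\sum_{k\ne j}\Big[\frac{u_j-u_k}{\lambda_{jk}^2}-\frac{u_j'}{\lambda_{jk}}+(\psi_k-\psi_j)\Big(\frac{2-\beta}{\lambda_{jk}^3}+\frac{b_k^{(j)}}{\lambda_{jk}^2}\Big)\Big].\end{aligned} \tag{1.2}$$

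In the last sum of (1.1), the term $b_k\partial_kb_j$ corresponds to the delayed force change of [1, §1.2]. The term $\partial_k^2b_j$ is an Itô correction that does not appear there.

The following heuristic explains the thresholds and is not used in the proofs. A transformation of order $m\ge1$ displaces two neighbours relative to each other by about $\varepsilon^{1/m}$. Their gap becomes this small with probability about $\varepsilon^{(\beta-1)/m}$. This is negligible at first order exactly when $\beta>1+m$.

## 2. The order of a noise-preserving transformation

Let $\mathscr F$ be the space spanned by the following functionals of a continuous real path $\gamma$:

$$\Phi(t,\gamma)=a(t)\int_{t>s_1>\dots>s_q>0}\ \prod_{l=1}^qa_l(s_l)\gamma(s_l)^{n_l}\,ds,\qquad q,n_l\ge0,\quad a,a_l\in C^\infty([0,T],\mathbb R).$$

They are $C^1$ in $t$, and continuous under bounded almost everywhere convergence of $\gamma$.

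**Definition 2.1** (after [1, §2]). A noise-preserving transformation is given by a finite sum

$$u(t,x;\gamma)=\sum_{n\ge-1}x^{n+1}\Phi_n(t,\gamma),\qquad\Phi_n\in\mathscr F,\quad\Phi_n(0,\cdot)=0,$$

together with the time shift $\psi(t,\gamma)=2\int_0^t\partial_xu(s,\gamma(s);\gamma)\,ds\in\mathscr F$. We put $u_j(t)=u(t,\lambda_j(t);\lambda_j)$ and $\psi_j(t)=\psi(t,\lambda_j)$.

The condition $\Phi_n(0,\cdot)=0$ keeps the initial point fixed.

Suppose that $\psi$ does not depend on $\gamma$. For $t>0$, the value $\gamma(t)$ can be changed at will with an arbitrarily small effect on the $\Phi_n(t,\gamma)$. Hence $\partial_xu=\frac12\dot\psi(t)$ for all $x$, and

$$u=\tfrac12\dot\psi(t)\,x+\Phi_{-1}(t,\gamma). \tag{2.1}$$

**Definition 2.2.** The order $m$ is $2$ if $\psi$ depends on $\gamma$. Otherwise it is $1$ if $\Phi_{-1}$ depends on $\gamma$, and $0$ if it does not.

For example, $u=a(t)\int_0^t\gamma\,ds$ has order $1$ when $a\not\equiv0$.

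Let $\ell(x)$ be the minimum of $1$ and the gaps $x_{j+1}-x_j$. The letter $\Lambda$ denotes any random variable of the form $C(1+\sup_{t\le T}|\lambda(t)|)^C$. It has all moments, by Lemma 4.1. From (1.2) and (2.1),

$$|c|\le\Lambda\quad(m=0),\qquad\qquad|c|\le\Lambda\,\ell(\lambda)^{-m-1}\quad(m=1,2). \tag{2.2}$$

For $m\ge1$, set $\chi=\Phi_{-1}$ if $m=1$ and $\chi=\psi$ if $m=2$. The next lemma shows that $\chi$ distinguishes two particles at some collision.

**Lemma 2.3.** Let $m\ge1$. There are $t_*\in(0,T)$ and a continuous path $\gamma:[0,t_*]\to\mathbb R^N$ with the following properties:

- $\gamma(0)=x^0$, and $\gamma(t)\in\mathcal C$ for $t<t_*$;
- $z=\gamma(t_*)$ satisfies $z_1=z_2<z_3<\dots<z_N$;
- $\chi(t_*,\gamma_1)\ne\chi(t_*,\gamma_2)$.

*Proof.* Choose $t_*\in(0,T)$ and real paths $f_1,f_2$ with $\chi(t_*,f_1)\ne\chi(t_*,f_2)$. One of these values differs from $\chi(t_*,\min(f_1,f_2))$, so we may assume $f_1\le f_2$. After adding a small constant to $f_2$, we may assume $f_1<f_2$.

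Now alter both paths boundedly on two short time intervals, so that they start at $x_1^0,x_2^0$ and meet for the first time at $t_*$. If the intervals are short enough, the two values of $\chi$ remain different. Call the new paths $\gamma_1,\gamma_2$, and put $\gamma_j=\gamma_2+x_j^0-x_2^0$ for $j\ge3$. ∎

Fix $\varepsilon_0\in(0,T-t_*)$. Let $O$ be the closed ball of radius $\varepsilon_0$ about $z$, and let

$$A=\Big\{\lambda([0,t_*])\subset\mathcal C,\ \ \sup_{t\le t_*}|\lambda(t)-\gamma(t)|<\varepsilon_0/10\Big\}.$$

By continuity we can take $\varepsilon_0$ so small that $O$ meets no hyperplane $x_j=x_k$ other than $x_1=x_2$, and

$$|\chi(t,\lambda_1)-\chi(t,\lambda_2)|\ge\varepsilon_0\quad\text{on }A,\ \text{ whenever } t_*\le t\le t_*+\varepsilon_0\text{ and }\lambda([t_*,t])\subset O. \tag{2.3}$$

The event $A$ is a nonempty open set of paths in $\mathcal C$. It therefore has positive Wiener measure. By Girsanov's theorem on compact subsets of $\mathcal C$, it also has positive probability for (0.1).

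## 3. Dynamical constraints

### 3.1 Statement of the main results

Fix a noise-preserving transformation of order $m$.

**Theorem 3.1** (sharp thresholds). Let $1\le p<\infty$. There is a weight $S\in L^p$ satisfying (0.3) if and only if

$$m=0\qquad\text{or}\qquad\beta>1+mp .$$

In that case $S$ equals the variable $S_T$ of (1.1).

The second theorem needs some notation. For $0\le\eta<\ell(x^0)$, let $\sigma_\eta=T\wedge\inf\{t:\ell(\lambda(t))\le\eta\}$. For $G\in\mathcal G$, extended by zero in time, let

$$e_t=\exp\Big(\mathrm i\int_0^tG(s,\lambda(s))\,ds\Big),\qquad h(t,x)=\mathbb E_x\exp\Big(\mathrm i\int_0^\infty G(t+s,\lambda(s))\,ds\Big),$$

where $\mathbb E_x$ refers to (0.1) started at $x$. Put

$$\Delta(x)=\prod_{j<k}(x_k-x_j),\qquad\kappa(x)=\sum_{j<k}\frac{V'(x_j)-V'(x_k)}{x_j-x_k},\qquad U=\sum_j\Big(\frac{V'^2}4-\frac{V''}2\Big)(x_j)-\kappa,$$

$$D_t=\frac1{\Delta(x^0)}\exp\Big(\frac12\sum_j\big(V(x_j^0)-V(\lambda_j(t))\big)-\int_0^tU(\lambda(s))\,ds\Big).$$

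Both $V$ and $U$ are bounded below, so $D$ is bounded on $[0,T]$.

Let $\mathbb P^W$ be the law under which $\lambda=x^0+B$. On $\{\sigma_0<T\}$, almost surely exactly one pair $(j,j+1)$ collides at time $\sigma_0$. On this event set

$$\Xi=2\,D_{\sigma_0}\,(\psi_{j+1}-\psi_j)(\sigma_0)\ \partial_{j+1}\Delta(\lambda(\sigma_0)),$$

and set $\Xi=0$ elsewhere.

**Theorem 3.2** (principal values and the collision term).

(i) If $m\le1$ or $\beta>2$, then for all $G\in\mathcal G$,

$$\mathbb E\big[\mathrm i\,\delta I(G)e^{\mathrm iI(G)}\big]=\lim_{\eta\downarrow0}\mathbb E\big[S_{\sigma_\eta}e^{\mathrm iI(G)}\big].$$

(ii) If $\beta=2$, then for all $G\in\mathcal G$ the limit exists, and

$$\mathbb E\big[\mathrm i\,\delta I(G)e^{\mathrm iI(G)}\big]=\lim_{\eta\downarrow0}\mathbb E\big[S_{\sigma_\eta}e^{\mathrm iI(G)}\big]+\mathcal A(G),\qquad\mathcal A(G)=\mathbb E^W\big[\Xi\,e_{\sigma_0}\,\partial_jh(\sigma_0,\lambda(\sigma_0))\big].$$

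If $m=2$, then $\mathcal A(G)\ne0$ for some $G\in\mathcal G$.

The boundary value of $\partial_jh$ exists by Lemma 4.2.

**Corollary 3.3** (polynomial weights). Suppose that $S$ has moments of all orders, and that

$$\mathbb E\big[n\,I(G)^{n-1}\delta I(G)\big]=\mathbb E\big[S\,I(G)^n\big]\qquad\text{for all }n\ge0,\ G\in\mathcal G,$$

the left side being $0$ for $n=0$. Then $m=0$.

The hypothesis is (0.3) read as a formal power series in $\tau$. The corollary applies to any $S$ that is a polynomial in time integrals of products of linear statistics, with bounded time coefficients.

### 3.2 Preliminary computations

For $f$ smooth on $[0,T]\times\mathcal C$, define

$$K_t(f)=\sum_j\big(u_j\partial_jf-\psi_j\mathcal L_jf\big)(t,\lambda(t)),\qquad J_t(f)=\int_0^tK_s(f)\,ds-\sum_j\int_0^t\psi_j\,\partial_jf\,dB_j .$$

For $G\in\mathcal G$, Itô's formula for $\psi_j(t)g(t,\lambda_j(t))$, which vanishes at $0$ and $T$, gives

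$$\delta I(G)=J_T(G). \tag{3.1}$$

By Lemma 4.1(i) and (ii), $\sup_t|J_t(G)|$ has all moments.

We write $\simeq$ for equality up to the differential of a local martingale. The next identity is in the spirit of the stochastic Noether theorem [8].

**Lemma 3.4.** $\ dK_t(f)\simeq\big[K_t\big((\partial_t+\mathcal L)f\big)+c\cdot\nabla f\big]dt$.

*Proof.* We have $du_j=u_j'\,dB_j+(\dot u_j+u_j''+u_j'b_j)\,dt$ and $d\psi_j=2u_j'\,dt$. So the drift of $u_j\partial_jf-\psi_j\mathcal L_jf$ is

$$u_j(\partial_t+\mathcal L)\partial_jf-\psi_j(\partial_t+\mathcal L)\mathcal L_jf+(\dot u_j+u_j''-u_j'b_j)\,\partial_jf .$$

The terms $2u_j'\partial_j^2f$ have cancelled. Since $\partial_kb_j=\partial_jb_k$, both of the following commutators are of first order:

$$[\mathcal L,\partial_j]=-\sum_k(\partial_jb_k)\,\partial_k,\qquad[\mathcal L,\mathcal L_j]=\sum_{k\ne j}\big((\mathcal L_kb_j)\,\partial_j-(\mathcal L_jb_k)\,\partial_k\big).$$

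Summing over $j$ and collecting the coefficient of each $\partial_jf$ gives (1.1). ∎

**Lemma 3.5.** For $G\in\mathcal G$, as $\eta\downarrow0$,

$$\mathbb E\big[(\mathrm i\,\delta I(G)-S_{\sigma_\eta})\,e^{\mathrm iI(G)}\big]=-\mathbb E\big[e_{\sigma_\eta}K_{\sigma_\eta}(h);\ \sigma_\eta<T\big]+o(1). \tag{3.2}$$

*Proof.* By Lemma 4.2, $(\partial_t+\mathcal L)h=-\mathrm iGh$. The martingale $M_t=\mathbb E[e^{\mathrm iI(G)}|\mathcal F_t]=e_th(t,\lambda(t))$ satisfies $dM=e_t\nabla h\cdot dB$.

Put $\Gamma=2\sum_j\psi_j\,\partial_jG\,\partial_jh$, so that $K(Gh)=GK(h)+hK(G)-\Gamma$. Lemma 3.4 and Itô's formula give

$$\begin{aligned}d\big(e_tK_t(h)\big)&\simeq e_t\big[-\mathrm ihK_t(G)+\mathrm i\Gamma+c\cdot\nabla h\big]dt,\\ d\big(M_tJ_t(G)\big)&\simeq e_t\big[hK_t(G)-\Gamma\big]dt,\\ d(M_tS_t)&\simeq e_t\,c\cdot\nabla h\,dt .\end{aligned}$$

Hence $M_t(\mathrm iJ_t(G)-S_t)+e_tK_t(h)$ is a local martingale, and it starts at $0$.

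Up to time $\sigma_\eta$, the variable $K(h)$ and the integrands of $J(G)$ and $S$ are bounded by $\Lambda\eta^{-3}$. So the stopped process is a true martingale. Take its expectation at $\sigma_\eta$, and use $K_T(h)=0$. Finally, $J_{\sigma_\eta}(G)\to\delta I(G)$ in $L^1$ by (3.1). ∎

### 3.3 Construction of the constraints

*Proof of Theorem 3.2(i).* If $m\le1$, all the $\psi_j$ equal $\psi$, and

$$K(h)=\sum_ju_j\partial_jh+\psi\,(\partial_th+\mathrm iGh).$$

By Lemma 4.2 this is bounded by $\Lambda$. Since $\mathbb P(\sigma_\eta<T)\to0$, the right side of (3.2) tends to $0$.

For any $m$, Lemma 4.2 gives $|K_{\sigma_\eta}(h)|\le\Lambda/\eta$. By Lemma 4.1(iii) and Hölder's inequality, the expectation on the right of (3.2) is $O(\eta^{\alpha-1})$ for every $\alpha<\beta-1$. It tends to $0$ when $\beta>2$. ∎

*Proof of sufficiency in Theorem 3.1.* If $m=0$, then $\langle S\rangle_T\le\Lambda$ by (2.2). If $m\ge1$, put $\ell_*=\min_{t\le T}\ell(\lambda(t))$. Then

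$$\langle S\rangle_T^{1/2}\le\Lambda\,\ell_*^{-m}\Big(\int_0^T\ell(\lambda)^{-2}dt\Big)^{1/2}.$$

When $\beta>1+mp$, Lemma 4.1(iii) puts $\ell_*^{-m}$ in $L^{p'}$ for some $p'>p$, and the other two factors have all moments.

In both cases $\sup_t|S_t|\in L^p$, by the Burkholder–Davis–Gundy inequality. Theorem 3.2(i) applies, and dominated convergence gives (0.3) with $S=S_T$. ∎

### 3.4 Uniqueness of the weight

We next show that no other weight can replace $S_T$.

**Proposition 3.6.** If $S\in L^1$ satisfies (0.3), then $\mathbb E[S|\mathcal F_t]=S_t$ for all $t\le T$.

*Proof.* Taking $G=0$ gives $\mathbb ES=0$. By martingale representation, $S'_t:=\mathbb E[S|\mathcal F_t]=\frac12\int_0^tc'\cdot dB$ for some predictable $c'$. We must show that $c'=c$.

For real $f\in C_c^\infty((0,T)\times\mathcal C)$, put $\tilde f=(\partial_t+\mathcal L)f$ and $M^f_t=\int_0^t\nabla f\cdot dB$. Then $M^f$ is a bounded martingale, and $M^f_T=-I(\tilde f)$.

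First let $f$ be supported in times $t>s$. Then $\mathbb E[I(\tilde f)|\mathcal F_s]=0$. Since $K_s(f)=K_T(f)=0$, Lemma 3.4 gives

$$\mathbb E[J_T(\tilde f)|\mathcal F_s]=-\mathbb E\Big[\int_s^Tc\cdot\nabla f\,dt\,\Big|\,\mathcal F_s\Big].$$

The local martingales involved here are true martingales, because $f$ has compact support.

Apply Lemma 4.3 to $\tilde f$ and to a $G$ supported in times $t<s$. As $I(G)$ and $\delta I(G)$ are $\mathcal F_s$-measurable, we obtain

$$\mathbb E\Big[e^{\mathrm iI(G)}\Big(M_T^fS-\int_s^Tc\cdot\nabla f\,dt\Big)\Big]=0 .$$

These $I(G)$ form a vector space that generates $\mathcal F_s$, since $\pi_1,\dots,\pi_N$ separate the points of $\mathcal C$. By uniqueness of Fourier transforms, the expression in parentheses has conditional expectation zero given $\mathcal F_s$.

For general $f$, apply this to $\vartheta(t)f$, where $\vartheta$ increases smoothly from $0$ to $1$ on a short interval just after $s$. As the interval shrinks to $s$,

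$$M_T^{\vartheta f}=-I(\dot\vartheta f+\vartheta\tilde f)\longrightarrow M_T^f-M_s^f\quad\text{boundedly}.$$

Therefore $\mathbb E\big[(M_T^f-M_s^f)S-\int_s^Tc\cdot\nabla f\,dt\,\big|\,\mathcal F_s\big]=0$ for every $s$. This says that $M^f_tS'_t-\int_0^tc\cdot\nabla f\,ds$ is a martingale.

On the other hand $\langle M^f,S'\rangle_t=\int_0^tc'\cdot\nabla f\,ds$. Hence $(c-c')\cdot\nabla f=0$ almost everywhere. Choosing $f=x_j$ on compact sets that exhaust $(0,T)\times\mathcal C$ gives $c'=c$. ∎

### 3.5 The lower bound

Let $m\ge1$, and use $A,O,t_*,\varepsilon_0$ from Section 2. Put $r=\lambda_2-\lambda_1$. Let $A_\eta$ be the event that $A$ occurs and that, for some $t\in[t_*,t_*+\varepsilon_0-\eta^2]$,

$$\lambda([t_*,t+\eta^2])\subset O\qquad\text{and}\qquad\eta/2\le r\le2\eta\ \text{ on }[t,t+\eta^2].$$

**Lemma 3.7.** If $\theta>0$ and $\theta\ge\beta-1$, then $\liminf_{\eta\downarrow0}\eta^{-\theta}\,\mathbb P(A_\eta)>0$.

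*Proof.* We have $\mathbb P(A)>0$. By the Markov property at $t_*$ and Fatou's lemma, it suffices to prove the corresponding bound from each fixed starting point $y\in\mathcal C$ with $|y-z|<\varepsilon_0/10$. Restart time at $0$, and put $r_0=y_2-y_1$.

Let $\mathbb P^0$ be the law of the diffusion in which only the repulsion between particles $1$ and $2$ is kept. Let $\mathcal L^0$ be its generator. The omitted drift is $\nabla w$, where $w$ is smooth near $O$ and symmetric in $x_1,x_2$. By this symmetry,

$$\mathcal L^0w=\nabla^2w+\beta\,\frac{(\partial_2-\partial_1)w}{x_2-x_1}$$

is bounded on $O$; here $\nabla^2$ is the Laplacian. Up to the exit time from $O$, the density of $\mathbb P$ with respect to $\mathbb P^0$ is

$$\exp\Big(\tfrac12w(\lambda(t))-\tfrac12w(y)-\int_0^t\big(\tfrac12\mathcal L^0w+\tfrac14|\nabla w|^2\big)ds\Big).$$

It is bounded below for $t\le\varepsilon_0$, so we may work under $\mathbb P^0$.

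Under $\mathbb P^0$, $r/2$ is a Bessel process of index $\mu=(\beta-1)/2$. The projection of $\lambda$ on the hyperplane $x_1=x_2$ is an independent Brownian motion. With positive probability this projection stays within $\varepsilon_0/10$ of its starting point up to time $\varepsilon_0$. In that case $\lambda$ stays in $O$ as long as $r\le2r_0$.

Put $\nu=\theta-\mu$, so that $\nu>0$ and $\nu\ge\mu$. Let $H_\eta$ be the event that $r$ reaches $\eta$ before it reaches $2r_0$ and before time $\varepsilon_0/2$. By the absolute continuity relation between Bessel laws [9, Ch. XI], the density of index $\mu$ with respect to index $-\nu$, at the hitting time of $\eta$, is

$$\Big(\frac{\eta}{r_0}\Big)^{\mu+\nu}\exp\Big(\frac{\nu^2-\mu^2}{2}\int(r/2)^{-2}ds\Big)\ \ge\ \Big(\frac\eta{r_0}\Big)^\theta .$$

For index $-\nu<0$ the event $H_0$ has positive probability, and $H_0\subset H_\eta$. Hence $\mathbb P^0(H_\eta)\ge C^{-1}\eta^\theta$. By scaling, $r$ then stays in $[\eta/2,2\eta]$ for a further time $\eta^2$ with a positive probability independent of $\eta$. ∎

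*Proof of necessity in Theorem 3.1, except when $m=2$ and $\beta=2$.* Suppose that $m\ge1$ and $\beta\le1+mp$, and that a weight $S\in L^p$ exists. By Proposition 3.6 and Lemma 4.4,

$$y^p\,\mathbb P\big(\langle S\rangle_T^{1/2}>y\big)\to0\qquad(y\to\infty). \tag{3.3}$$

Consider the time window of length $\eta^2$ in the definition of $A_\eta$. Up to its end the path is bounded, and during it all gaps except $r$ are bounded below. So (1.2) gives

$$c_1=\beta\,\frac{\chi(t,\lambda_1)-\chi(t,\lambda_2)}{r^2}+O(1)\quad(m=1),\qquad c_1=\beta(2-\beta)\,\frac{\psi_1-\psi_2}{r^3}+O(\eta^{-2})\quad(m=2).$$

By (2.3), $|c_1|\ge C^{-1}\eta^{-m-1}$ throughout the window when $\eta$ is small. Therefore $\langle S\rangle_T^{1/2}>C^{-1}\eta^{-m}$ on $A_\eta$, with a new constant $C$.

Lemma 3.7 with $\theta=mp$ shows that this has probability at least $C^{-1}\eta^{mp}$. This contradicts (3.3). ∎

### 3.6 The Hermitian case

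Now let $\beta=2$. As §1.1 shows, $S_T$ may have all moments, so a different argument is needed.

*Proof of the formula in Theorem 3.2(ii).* Put $h_0=\Delta\,e^{-\frac12\sum_jV(x_j)}$. Then $b=2\nabla\log h_0$. Since $\Delta$ is harmonic, $\nabla^2h_0=Uh_0$. Girsanov's theorem gives the usual Doob transform relation (cf. [10])

$$d\mathbb P=D_{\sigma_\eta}\,\Delta(\lambda(\sigma_\eta))\,d\mathbb P^W\quad\text{on }\mathcal F_{\sigma_\eta}.$$

So the expectation on the right of (3.2) equals $\mathbb E^W[(D\,e\,\Delta K(h))_{\sigma_\eta};\ \sigma_\eta<T]$, where

$$\Delta K(h)=\Delta\sum_k\big(u_k\partial_kh-\psi_k\partial_k^2h+\psi_kV'(\lambda_k)\partial_kh\big)-2\sum_k\psi_k\,\partial_k\Delta\,\partial_kh .$$

This is bounded by $\Lambda$, by Lemma 4.2 and the polynomial growth of $\Delta/\ell$.

As $\eta\downarrow0$, we have $\sigma_\eta\uparrow\sigma_0$, and the indicator of $\{\sigma_\eta<T\}$ converges $\mathbb P^W$-almost surely to that of $\{\sigma_0<T\}$. At a collision of the single pair $(j,j+1)$ we have

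$$\partial_{j+1}\Delta=-\partial_j\Delta>0,\qquad\partial_k\Delta=0\ \text{ for }k\ne j,j+1 .$$

By Lemma 4.2, $h$ is smooth near such a point and $\partial_jh=\partial_{j+1}h$ there. Hence

$$\Delta K(h)\longrightarrow-2(\psi_{j+1}-\psi_j)\,\partial_{j+1}\Delta\,\partial_jh .$$

Dominated convergence in (3.2) proves the formula. ∎

*Proof that $\mathcal A\not\equiv0$ when $m=2$.* Suppose that $\mathcal A\equiv0$. Fix $s\in[0,T)$, a function $G_1\in\mathcal G$ supported in times $t<s$, and a real $v\in C_c^\infty((s,T))$. Put

$$G_2=-\dot v(t)\,\pi_1+v(t)\sum_kV'(x_k)\in\mathcal G .$$

The repulsive forces sum to zero. So along (0.1),

$$\int_t^TG_2\,dt'=v(t)\,\pi_1(\lambda(t))+\int_t^Tv\sum_kdB_k .$$

The function $h$ attached to $G_1+\varepsilon G_2$ is therefore

$$h(t,x)=\exp\Big(\mathrm i\varepsilon v(t)\pi_1(x)-\varepsilon^2N\int_t^Tv^2\Big)\qquad(t\ge s).$$

For $t\le s$ it is $e^{-\varepsilon^2N\int v^2}$ times the function attached to $G_1$. Splitting according to whether $\sigma_0\le s$, we find

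$$\mathcal A(G_1+\varepsilon G_2)=e^{-\varepsilon^2N\int v^2}\mathcal A(G_1)+\mathrm i\varepsilon\,\mathbb E^W\big[\Xi\,v(\sigma_0)\,e^{\mathrm iI(G_1)}R_\varepsilon\big],$$

where $|R_\varepsilon|\le1$ and $R_\varepsilon\to1$ as $\varepsilon\to0$.

Divide by $\varepsilon$, let $\varepsilon\to0$, and then let $v$ increase to $\mathbf 1_{(s,T)}$. This gives $\mathbb E^W[\Xi\,e^{\mathrm iI(G_1)};\ \sigma_0>s]=0$.

On $\{\sigma_0>s\}$ the path stays in $\mathcal C$ up to time $s$, so the variables $I(G_1)$ determine it on $[0,s]$. Thus $\Xi$ integrates to zero over every event $F\cap\{\sigma_0>s\}$ with $F\in\mathcal F_s$. These events form a $\pi$-system that generates the $\sigma$-field of the path stopped at $\sigma_0$. Since $\Xi$ is measurable for this $\sigma$-field, $\Xi=0$ almost surely.

However, with positive $\mathbb P^W$-probability, $A$ occurs and the path then reaches $x_1=x_2$ before time $t_*+\varepsilon_0$ without leaving $O$. On this event $\Xi\ne0$ by (2.3), a contradiction. ∎

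*End of the proof of Theorem 3.1.* Let $m=2$ and $\beta=2$, and suppose that a weight $S\in L^1$ exists. By Proposition 3.6, $S_{\sigma_\eta}=\mathbb E[S|\mathcal F_{\sigma_\eta}]\to S$ in $L^1$. Comparing (0.3) with Theorem 3.2(ii) gives $\mathcal A\equiv0$, which is false. The last assertion of Theorem 3.1 is Proposition 3.6. ∎

### 3.7 Polynomial weights

*Proof of Corollary 3.3.* Given $G=\sum_jg(t,x_j)\in\mathcal G$, put $g_\varepsilon(t,x)=g(t,\varepsilon^{-1}\sin\varepsilon x)$, and let $G_\varepsilon=\sum_jg_\varepsilon(t,x_j)$.

The Taylor polynomials of $g_\varepsilon$ in $x$, and their first derivatives in $t$ and $x$, converge and are dominated by $Ce^{C|x|}$. By Lemma 4.1(i), the assumed identities extend to $G_\varepsilon$. Since $I(G_\varepsilon)$ is bounded, we can sum the exponential series and obtain (0.3) for $G_\varepsilon$.

Letting $\varepsilon\to0$ gives (0.3) for $G$. As $S\in L^p$ for all $p$, Theorem 3.1 forces $m=0$. ∎

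## 4. Appendix

### 4.1 Moment bounds

Put $\omega=1+|x|^2$ and $R=\sum_{j<k}(x_j-x_k)^{-2}$. We use the standard identities

$$|\nabla\log\Delta|^2=2R,\qquad\mathcal L\log\Delta=2(\beta-1)R-\kappa,\qquad\mathcal L\omega=2N+\beta N(N-1)-2\sum_jx_jV'(x_j)\le C .$$

For large $q$, the function $\omega^q-\log\Delta$ tends to $+\infty$ at the boundary of $\mathcal C$ and at infinity. Its image under $\mathcal L$ is at most $C\omega^q$. This excludes collision and explosion.

**Lemma 4.1.**

(i) $\sup_{t\le T}|\lambda(t)|$ has all exponential moments, and $\mathbb E_x\sup_{t\le T}|\lambda(t)|^q\le C_q(1+|x|)^q$.

(ii) $\int_0^T|b(\lambda)|\,dt$ has all moments.

(iii) If $0<\alpha<\beta-1$, then $\mathbb P(\ell_*\le\eta)\le C_\alpha\eta^\alpha$. If $\beta>1$, then $\int_0^T\ell(\lambda)^{-2}dt$ has all moments.

*Proof.* (i) We have $\mathcal L\sqrt\omega\le C$ and $|\nabla\sqrt\omega|\le1$. So $\sqrt{\omega(\lambda(t))}$ is at most $\sqrt{\omega(x)}+Ct$ plus a martingale with bracket at most $2t$.

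(ii) Summing (0.1) over $j>l$ expresses $\beta\int_0^T\sum_{k\le l<j}\lambda_{jk}^{-1}\,dt$ in terms of $\lambda$, $B$ and integrals of $V'(\lambda_j)$. Every term of the sum is positive, so (i) applies.

(iii) Let $\Theta=\Delta^{-\alpha}\omega^q$. The cross term $2\nabla\log\Delta^{-\alpha}\cdot\nabla\log\omega^q$ is negative, by homogeneity of $\Delta$. Hence

$$\frac{\mathcal L\Theta}{\Theta}\le-2\alpha(\beta-1-\alpha)R+\alpha\kappa-\frac{2q}{\omega}\sum_jx_jV'(x_j)+C_q .$$

If $V$ has degree $2n\ge2$, then $\kappa\le C\omega^{n-1}$ and $\sum_jx_jV'(x_j)\ge C^{-1}\omega^n-C$. If $V$ is constant, both quantities vanish. So for large $q$,

$$\mathcal L\Theta\le\big(C-2\alpha(\beta-1-\alpha)R\big)\Theta,\qquad\Theta\ge C^{-1}\ell^{-\alpha}\ge C^{-1}.$$

Thus $\Theta(\lambda(t))\exp\big(-Ct+2\alpha(\beta-1-\alpha)\int_0^tR\,ds\big)$ is a positive supermartingale. The maximal inequality gives the bound on $\ell_*$. Evaluating at time $T$ gives an exponential moment of $\int_0^TR\,dt$, and $\ell^{-2}\le1+R$. ∎

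### 4.2 The Feynman–Kac function

**Lemma 4.2.** The function $h$ is smooth on $\mathbb R\times\mathcal C$ and solves $(\partial_t+\mathcal L+\mathrm iG)h=0$. For $0\le t\le T$,

$$|\partial_th|+|\nabla h|+\ell\,|\mathrm{Hess}\,h|\le C(1+|x|)^C .$$

If $\beta=2$, then near any boundary point where only $x_j=x_{j+1}$, the function $h$ extends smoothly and symmetrically in $x_j,x_{j+1}$.

*Proof.* The Jacobian matrix of $b$ is symmetric and bounded above on the convex set $\mathcal C$. So two solutions of (0.1) with the same noise satisfy $|\lambda^x(s)-\lambda^y(s)|\le e^{Cs}|x-y|$. Together with Lemma 4.1(i), this shows that $h$ is locally Lipschitz in $(t,x)$, with a Lipschitz constant of polynomial growth.

On a small cylinder, solve $(\partial_t+\mathcal L)w=-\mathrm iGh$ with parabolic boundary values $h$. By the Markov property and Itô's formula, $w=h$. Interior regularity then gives smoothness. For these facts and for the Schauder estimate below, see [11, Ch. 3].

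Put $\varrho=\ell(x)/(4(1+|x|)^{\deg V})$, taking $\deg V=0$ for constant $V$. Consider

$$w(s,y)=h(t+\varrho^2s,x+\varrho y)-h(t,x),\qquad0\le s\le1,\quad|y|\le1 .$$

It solves a backward heat equation with drift $\varrho\,b(x+\varrho y)$, whose $C^1$ norm is bounded uniformly in $x$. Both $\sup|w|$ and the Lipschitz norm of the source term are at most $C\varrho(1+|x|)^C$. The interior Schauder estimate gives $\varrho^2|\mathrm{Hess}\,h(t,x)|\le C\varrho(1+|x|)^C$, as required.

For $\beta=2$, the function $H=h_0h$ solves $(\partial_t+\nabla^2)H=(U-\mathrm iG)H$. It is Lipschitz up to the face $x_j=x_{j+1}$ and vanishes there. Extend it oddly across the face. On a small symmetric cylinder, solve the heat equation with this source term and these boundary values. Since $U$ and $G$ are symmetric, the solution is odd and vanishes on the face. By the maximum principle it equals $H$. Thus $H$ is smooth and odd, and $h=H/h_0$ is smooth and even. ∎

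### 4.3 Nonlinear functions of the linear statistics

**Lemma 4.3.** Suppose that $S\in L^1$ satisfies (0.3). Then for $G\in\mathcal G$ and $f\in C_c^\infty((0,T)\times\mathcal C)$,

$$\mathbb E\big[e^{\mathrm iI(G)}\big(J_T(f)+\mathrm iI(f)\,\delta I(G)-I(f)S\big)\big]=0 .$$

*Proof.* The map $\pi=(\pi_1,\dots,\pi_N)$ is a diffeomorphism from $\mathcal C$ onto an open set. So $f(t,x)=\varphi(t,\pi(x))$ with $\varphi\in C_c^\infty((0,T)\times\mathbb R^N)$. Put $Y^n_t=\pi_n(\lambda(t))$ and $Z^n_t=J_t(\pi_n)$.

By (3.1), $\delta I(G)=\sum_n\int\tau_n\,dJ_t(\pi_n)$, which contains no derivative of $\tau_n$. By dominated convergence, (0.3) extends to the case where step functions are added to the $\tau_n$.

Take a subdivision $t_l=l\varepsilon$ of $[0,T]$, and put $\bar Y_l=\varepsilon^{-1}\int_{t_l}^{t_{l+1}}Y\,dt$. Apply (0.3) to $G+\varepsilon^{-1}\mathbf 1_{[t_l,t_{l+1}]}\,\xi\cdot\pi$, and integrate over $\xi\in\mathbb R^N$ against the Fourier transform of $\varepsilon\varphi(t_l,\cdot)$. Summing over $l$ gives the claimed identity with $I(f)$ and $J_T(f)$ replaced by

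$$I^\varepsilon=\sum_l\varepsilon\,\varphi(t_l,\bar Y_l),\qquad J^\varepsilon=\sum_l\nabla\varphi(t_l,\bar Y_l)\cdot(Z_{t_{l+1}}-Z_{t_l}).$$

Clearly $I^\varepsilon\to I(f)$ boundedly. It remains to show that $J^\varepsilon\to J_T(f)$ in $L^1$. This is a Stratonovich approximation of the type studied in [12], and we give the argument.

The finite variation part of $Z$ is handled by dominated convergence and Lemma 4.1(ii). Let $\hat Z$ be the martingale part of $Z$, with increments $\hat Z_{[l]}=\hat Z_{t_{l+1}}-\hat Z_{t_l}$. Since each $\mathcal L\pi_n$ is a polynomial, $Y$ and $\hat Z$ are Itô processes with continuous coefficients bounded by $\Lambda$.

Expand $\nabla\varphi(t_l,\bar Y_l)$ to first order about $Y_{t_l}$. The term of order zero converges to the Itô integral. The remainder contributes $O(\varepsilon^{1/2})$ in $L^1$. In the first-order term, each product $(\bar Y_l^n-Y^n_{t_l})\hat Z^{n'}_{[l]}$ is $O(\varepsilon)$ in $L^2$. Replacing these products by their conditional expectations given $\mathcal F_{t_l}$ therefore costs $O(\varepsilon^{1/2})$, by orthogonality. These conditional expectations are

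$$\frac1\varepsilon\int_0^\varepsilon\mathbb E\big[\langle Y^n,Z^{n'}\rangle_{t_l+s}-\langle Y^n,Z^{n'}\rangle_{t_l}\,\big|\,\mathcal F_{t_l}\big]ds+O(\varepsilon^{3/2})=\frac\varepsilon2\,\frac{d\langle Y^n,Z^{n'}\rangle}{dt}(t_l)+o(\varepsilon)$$

in $L^1$, uniformly in $l$. Hence

$$J^\varepsilon\longrightarrow\int_0^T\nabla\varphi\cdot dZ+\frac12\sum_{n,n'}\int_0^T\partial_n\partial_{n'}\varphi\ d\langle Y^n,Z^{n'}\rangle .$$

Since $d\langle Y^n,Z^{n'}\rangle=-2\sum_j\psi_j\,\partial_j\pi_n\,\partial_j\pi_{n'}\,dt$, the chain rule identifies the limit with $J_T(f)$. ∎

### 4.4 Tails of the bracket

The following fact is classical; for $p=1$ see [13].

**Lemma 4.4.** Let $M$ be a continuous martingale on $[0,T]$ with $M_0=0$ and $M_T\in L^p$, where $1\le p<\infty$. Then $y^p\,\mathbb P(\langle M\rangle_T^{1/2}>y)\to0$ as $y\to\infty$.

*Proof.* For $p>1$, the Doob and Burkholder–Davis–Gundy inequalities give $\langle M\rangle_T^{1/2}\in L^p$.

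For $p=1$, put $M^*=\sup_t|M_t|$. Then $y\,\mathbb P(M^*\ge y)\le\mathbb E[|M_T|;M^*\ge y]\to0$, and so $\mathbb E[(M^*\wedge y)^2]=o(y)$. Stopping $M$ when it reaches $\pm y$ gives

$$\mathbb P(\langle M\rangle_T>y^2)\le\mathbb P(M^*\ge y)+y^{-2}\,\mathbb E[(M^*\wedge y)^2]=o(1/y).\qquad∎$$
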